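\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Private $\ell_1$-norm Regression with Heavy-tailed Data Beats Its Covering Bound Only Above Dimension $\sqrt{n\epsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $\epsilon$-differentially private $\ell_1$-norm linear regression over a convex set $\W\subset\R^d$, when the covariates have bounded moments of order $\theta\in(1,2]$. Wang and Xu bounded the excess risk by the covering numbers of $\W$. We put their bound in multiscale form and determine, up to powers of $\log(n\epsilon)$, the largest factor by which any algorithm on any convex set can improve on it. If the moment condition is on the $\ell_2$-norm of the covariates, no improvement is possible: we prove a matching lower bound for every convex set in every dimension. This statement is false for each $\theta>2$. If the condition is on each coordinate, the largest factor is $\tilde\Theta\big(\max\{1,\min\{d,n\epsilon\}/\sqrt{n\epsilon}\}^{(\theta-1)/\theta}\big)$. Thus the bound is optimal on every set up to dimension $\sqrt{n\epsilon}$, can be polynomially loose beyond it, and is loosest on an $\ell_1$-ball.
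\end{abstract}

\section{Introduction}
In $\ell_1$-norm linear regression we receive $n$ independent samples $(x_i,y_i)$ and look for a point $w$ of a convex set $\W\subset\R^d$ with small risk $\E|\ip{x}{w}-y|$. Wang and Xu \cite{WX} studied this task under $\epsilon$-differential privacy (DP), for covariates with a bounded moment of order $\theta\in(1,2]$. Write $N=n\epsilon$ and $\beta=(\theta-1)/\theta$. They run the exponential mechanism on a $\zeta$-net of $\W$. When the diameter and the moments are constants, the excess risk is of order $\zeta+(H(\zeta)/N)^\beta$, where $H(\zeta)$ is the logarithm of the size of the net. Using nets at all scales refines this, up to logarithms, to the \emph{covering bound}
\begin{equation}\label{eq:phi}
\Phi(\W)=\sup_{\zeta>0}\ \zeta\Big(\frac{\min\{H(\zeta),N\}}{N}\Big)^{\beta}.
\end{equation}

Neither argument uses the linear structure of the model. We ask how much an algorithm could gain from that structure. If arbitrary convex losses were allowed, one could take the loss to be the distance to a hidden point, and every packing of $\W$ would give a lower bound. A regression sample, however, tests only one linear functional of $w$. A point far from the optimum may pass that test, so a large packing does not by itself make regression hard. The answer turns out to differ between the two kinds of moment condition in \cite{WX}.
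\begin{itemize}
\item Suppose that $\E\|x\|_2^\theta\le1$, and measure nets in the $\ell_2$-norm. We show that the minimax risk is $\tilde\Theta(\Phi(\W))$ for \emph{every} convex set, in every dimension. For $\theta<2$ the lower bound loses only a constant. For each $\theta>2$ it fails by a power of $N$.
\item Suppose instead that $\E|x_t|^\theta\le1$ for each coordinate $t$, and measure nets in the $\ell_1$-norm. We show that the minimax risk is $\tilde\Theta(\Phi(\W))$ for every convex set when $d\le\sqrt N$. For larger $d$ it is at least
\[
\tilde\Omega\Big(\Phi(\W)\cdot\big(\sqrt N/\min\{d,N\}\big)^{\beta}\Big).
\]
An $\ell_1$-ball attains this bound for all $d$, $N$ and $\theta$. So both the threshold $\sqrt N$ and the size of the gain above it are sharp.
\end{itemize}

\section{Related Work}
Private convex optimization with heavy tails was introduced in \cite{WXDX}. Lower bounds in this area usually hide a parameter in a few large samples, following Barber and Duchi \cite{BD}; see also \cite{KLZ}. For $\epsilon$-DP and moments of order at least two, Lowy \cite{Lowy} recently gave polynomial-time algorithms and nearly matching lower bounds. Those results are stated in terms of dimension and diameter, and their lower bounds are for a worst-case domain.

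The shape of the domain enters the upper bounds of \cite{TTZ} through its Gaussian width, and those of \cite{Hu} through its number of vertices. Under approximate DP, generalized linear losses on the simplex or the $\ell_1$-ball have nearly dimension-free rates \cite{JT,BGM}, while general nonsmooth losses do not \cite{AFKT}. Our upper bound for the $\ell_1$-ball is another instance of this known effect. What is new is that no convex set gives a larger gain. Lower bounds that hold for every body are known for query release \cite{HT,KN,BBNS}, and \cite{BBNS} also gives a private chaining mechanism. There the output must be close to the hidden point in norm, which regression does not require.

Our proofs borrow several ideas. Treating the output law of a private learner as a random cover is due to \cite{BNS}. We repeatedly use Maurey's sampling argument \cite{Pis81}, in a multiscale form familiar from the entropy of convex hulls \cite{CKP}. Uniform convexity was used to pass from norms to linear functionals in \cite{BPST}. Lemma~\ref{lem:split} is a special case of \cite{JS}, and the coordinatewise maxima in the proof of Lemma~\ref{lem:rad} are modeled on the factorization criterion of \cite{Pis86}.

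\section{Preliminaries}
Throughout, $0<\epsilon\le1$, $N=n\epsilon\ge3$ and $\bar d=\min\{d,N\}$. Unless stated otherwise, $1<\theta\le2$, so that $0<\beta\le1/2$. The letters $C,c$ denote positive absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log N$ only. We also put
\[
\sigma=\sum_{0\le i\le\log_2N}2^{-i(1/2-\beta)}\le C\min\Big\{\frac1{2-\theta},\log N\Big\}.
\]

\begin{definition}[Differential Privacy \cite{DMNS}]
An algorithm is $\epsilon$-DP if replacing one record of its input changes the probability of any set of outputs by a factor of at most $e^\epsilon$.
\end{definition}

\begin{lemma}[Exponential Mechanism \cite{MT,DR}]\label{lem:exp}
Suppose that each element of a finite set $T$ has a cost that changes by at most $\delta$ when one record is replaced. Sampling with probability proportional to $\exp(-\epsilon\cdot\mathrm{cost}/(2\delta))$ is $\epsilon$-DP. With probability at least $1-e^{-t}$, the sampled cost is within $\frac{2\delta}{\epsilon}(\log|T|+t)$ of the minimum.
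\end{lemma}

The next lemma is a version of a result of Karwa and Vadhan \cite{KV}. It and all later lemmas are proved in the Appendix.

\begin{lemma}\label{lem:tv}
Let $P,P'$ be the output laws of an $\epsilon$-DP algorithm on $n$ i.i.d.\ samples from two distributions at total variation distance at most $\alpha$. Then $P\le e^{2N\alpha}P'$.
\end{lemma}

\begin{definition}[Nets]
A $\zeta$-net of a compact set $S$, for a given seminorm, is a subset of $S$ that comes within $\zeta$ of every point of $S$. For $p\in\{1,2\}$, let $H_p(\zeta)=H_p(S,\zeta)$ be the logarithm of the least size of a $\zeta$-net in the $\ell_p$-norm. Define $\Phi_p(S)$ by (\ref{eq:phi}) with $H=H_p$.
\end{definition}

\begin{lemma}\label{lem:net}
Let $S\subset\R^d$ be compact.

(a) If a probability measure gives mass at least $e^{-K}$ to every ball of radius $\rho$ centered in $S$, then $S$ has a $2\rho$-net of size at most $e^K$. This holds for any seminorm.

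(b) Let $G,K\ge1$ with $GK\ge\bar d$. If $S$ has $\ell_p$-diameter at most $B$ and $H_p(Bk^{-\beta})\le Gk$ for all real $k\in[1,K]$, then $\Phi_p(S)\le3B(G/N)^\beta$.
\end{lemma}

The constraint set $\W$ is compact and convex, with more than one point. The loss is $\ell(w,x,y)=|\ip xw-y|$. We define the risk as $L_\D(w)=\E[\ell(w,x,y)-|y|]$. Subtracting $|y|$ does not change the excess risk $L_\D(w)-\min_\W L_\D$, and it removes the need for any moment of $y$.

\section{Main Methods}
We use the moment conditions of \cite{WX}, rescaled so that the bound is one.

\begin{assumption}\label{as:1}
$\E|x_t|^\theta\le1$ for every $t\in[d]$.
\end{assumption}
\begin{assumption}\label{as:2}
$\E\|x\|_2^\theta\le1$.
\end{assumption}

They are numbered so that, by the Minkowski and Cauchy--Schwarz inequalities, Assumption $p$ implies
\begin{equation}\label{eq:weak}
\E|\ip xv|^\theta\le\|v\|_p^\theta\qquad\text{for all }v\in\R^d.
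\end{equation}
The \emph{minimax risk} $\M_p(\W)$ is the infimum of all $R$ for which some $\epsilon$-DP algorithm with outputs in $\W$ has excess risk at most $R$, with probability at least $3/4$, under every distribution satisfying Assumption $p$.

\subsection{The covering bound}
We first check that $\Phi_p$ is achievable. Algorithm~\ref{alg} walks through finer and finer nets, and scores each step by its best continuation. We allow a nonconvex domain $S$ for later use.

\begin{algorithm}[!ht]
\caption{Exponential mechanism along a sequence of nets}\label{alg}
$\mathbf{Input}$: data $\{(x_i,y_i)\}_{i=1}^n$; compact $S$ of $\ell_p$-diameter $\Delta>0$; failure probability $\eta\le1/2$.
\begin{algorithmic}[1]
\State Put $\lambda=\Phi_p(S)+\Delta(\log(2/\eta)/N)^\beta$ and fix $a_0\in S$. If $\lambda>\Delta/2$, output $a_0$.
\State Put $J=\lfloor\log_2(\Delta/\lambda)\rfloor$, $\zeta_j=2^{-j}\Delta$, $K_j=N(\lambda/\zeta_j)^{1/\beta}$ and $b_j=\zeta_j(N/(JK_j))^{1/\theta}$.
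\State Let $T_0=\{a_0\}$ and let $T_j$ be a smallest $\zeta_j$-net. Call $v'\in T_j$ a successor of $v\in T_{j-1}$ if $\|v'-v\|_p\le3\zeta_j$.
\State Let $g_j(v,v')$ be the average over $i$ of $\ell(v',x_i,y_i)-\ell(v,x_i,y_i)$, each term clipped to $[-b_j,b_j]$.
\State Put $V_J=0$ and $V_{j-1}(v)=\min_{v'}\{g_j(v,v')+V_j(v')\}$, with the minimum over successors of $v$.
\State For $j=1,\dots,J$, choose a successor $a_j$ of $a_{j-1}$ by Lemma~\ref{lem:exp}, with cost $g_j(a_{j-1},\cdot)+V_j(\cdot)$, sensitivity $4b_j/n$ and budget $\epsilon/J$. Output $a_J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
Algorithm~\ref{alg} is $\epsilon$-DP. Under Assumption $p$, with probability at least $1-\eta$, its output has risk at most $\min_SL_\D+C\lambda\log^{1+\beta}N$. For $\eta=1/4$ we have $\lambda\le C\Phi_p(S)$. In particular, $\M_p(\W)=\tilde O(\Phi_p(\W))$.
\end{theorem}

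\begin{remark}\label{rem:ball}
For every $\zeta$ we have $\Phi_p\le\zeta+\Delta(H_p(\zeta)/N)^\beta$, so the covering bound is never worse than the bound from a single net. On the Euclidean unit ball, $\Phi_2=O((\bar d/N)^\beta)$ and $\Phi_1=O(\sqrt d\,(\bar d/N)^\beta)$. These imply the four rates of \cite{WX} up to logarithms. For $\theta<2$ the second improves on their $d/N^\beta$.
\end{remark}

\begin{proof}[{\bf Proof of Theorem \ref{thm:up}}]
Since $H_p(\zeta)\ge\log2$ for $\zeta<\Delta/2$, we have $\Delta N^{-\beta}\le C\Phi_p(S)$. This gives the claim about $\lambda$. By (\ref{eq:weak}), $L_\D$ is $1$-Lipschitz, which settles the case $\lambda>\Delta/2$. Otherwise $1\le J\le\log_2N$.

Replacing a record changes $g_l$ by at most $2b_l/n$, and $b_{l+1}\le b_l/2$. Hence the cost at step $j$ has sensitivity at most $4b_j/n$, and privacy follows by composition.

Since $\zeta_j\ge\lambda>\Phi_p(S)$, definition (\ref{eq:phi}) gives $\log|T_j|\le K_j$. Also $2^j\log(2/\eta)\le K_j\le N$. Put $\mu=J^\beta\lambda$, and note that
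\[
\mu=Jb_jK_j/N=\zeta_j^\theta b_j^{1-\theta}.
\]
For a successor pair at level $j$, (\ref{eq:weak}) bounds the bias of a clipped term by $(3\zeta_j)^\theta b_j^{1-\theta}=3^\theta\mu$ and its variance by $(3\zeta_j)^\theta b_j^{2-\theta}=3^\theta\mu b_j$. There are at most $e^{2K_j}$ such pairs. By Bernstein's inequality, with probability at least $1-2e^{-2K_j}$ they all satisfy
\begin{equation}\label{eq:dev}
|g_j(v,v')-L_\D(v')+L_\D(v)|\le3^\theta\mu+C\sqrt{\mu b_jK_j/n}+Cb_jK_j/n\le C\mu.
\end{equation}
By Lemma~\ref{lem:exp}, with probability at least $1-e^{-K_j}$,
\[
g_j(a_{j-1},a_j)+V_j(a_j)\le V_{j-1}(a_{j-1})+16\mu.
\]
The failure probabilities sum to at most $\eta$. Summing over $j$ gives $\sum_jg_j(a_{j-1},a_j)\le V_0(a_0)+16J\mu$.

Let $a_j^*\in T_j$ be nearest to a minimizer $w^*$ of $L_\D$ on $S$. Each $a_j^*$ is a successor of $a^*_{j-1}$, so $V_0(a_0)\le\sum_jg_j(a^*_{j-1},a^*_j)$. Applying (\ref{eq:dev}) to both sums yields
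\[
L_\D(a_J)\le L_\D(a_J^*)+CJ\mu\le L_\D(w^*)+2\lambda+CJ\mu.\qedhere
\]
\end{proof}

\subsection{Bounded norm moment case}
Under Assumption~\ref{as:2} the covering bound cannot be improved on any set.

\begin{theorem}\label{thm:two}
For every $d$ and every compact convex $\W\subset\R^d$,
\[
\M_2(\W)\ge c\,\Phi_2(\W)/\sigma.
\]
Consequently $\M_2(\W)=\tilde\Theta(\Phi_2(\W))$.
\end{theorem}

\begin{remark}
For fixed $\theta<2$, $\sigma$ is a constant. The hard distributions are noiseless and have two atoms, one of them at the origin. The restriction $\theta\le2$ is necessary, as Proposition~\ref{prop} in the Appendix shows.
\end{remark}

\begin{proof}[{\bf Proof of Theorem \ref{thm:two}}]
We turn an accurate private algorithm into small nets. The first step is shared with Theorem~\ref{thm:one}, so we state it for both values of $p$. Fix $R>\M_p(\W)$, let $U$ be the unit ball of the norm dual to $\|\cdot\|_p$, and put
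\begin{equation}\label{eq:rk}
r_k=2R(N/k)^\beta.
\end{equation}
Call a random vector $z$ \emph{$k$-admissible} if $z=0$, or if $p=1$, $\|z\|_\infty\le N/k$ and $\E|z_t|\le1$ for all $t$.

\begin{lemma}\label{lem:test}
Let $0<k\le N$, let $z$ be $k$-admissible, and let $\psi(v)=\E|\ip zv-Y|$ for a bounded random variable $Y$. There is a probability measure $\pi$ on $\W$ with the following properties.

(a) For all $u\in U$ and $y_0\in\R$, the points that minimize $\psi(v)+|\ip uv-y_0|$ over $\W$ up to error $r_k$ have $\pi$-measure at least $\frac34e^{-k}$.

(b) If $k\ge1$, $w\in\W$ and $\rho\ge\psi(w)+r_k$, then some probability measure $Q\le e^{2k}\pi$ is supported on $\{\psi\le\rho\}$ and has its mean within $\ell_p$-distance $\rho$ of $w$.

Moreover, the $\ell_p$-diameter of $\W$ is at most $4r_1$.
\end{lemma}

Now let $p=2$ and $\psi=0$. Fix $k\in[1,N]$ and put $J=\lfloor\log_2k\rfloor$. For $0\le j\le J$, let $\rho_j=r_{2^j}$ and let $\pi_j$ be the measure from Lemma~\ref{lem:test} with parameter $2^j$. Let $Z_j\subset\W$ be the set of means of probability measures $Q\le\exp(2^{j+1})\pi_j$. It is convex and compact, and every point of $\W$ is within $\rho_j$ of it. Let $Z_{-1}=\{w_0\}$ for a fixed $w_0\in\W$. Write $P_j$ for the Euclidean projection onto $Z_j$, and put $f_j(v)=v-P_{j-1}(v)$. Then $\|f_j(v)\|_2\le4\rho_j$ for all $v\in\W$ and $0\le j\le J$.

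Given $w\in\W$, start from $z_J=P_J(w)$. Having defined $z_j\in Z_j$, choose $Q_j\le\exp(2^{j+1})\pi_j$ with mean $z_j$, and set $z_{j-1}=\int P_{j-1}\,dQ_j$. By convexity $z_{j-1}\in Z_{j-1}$. Since $z_j-z_{j-1}=\int f_j\,dQ_j$, we obtain
\[
z_J=w_0+\sum_{j=0}^J\int f_j\,dQ_j,\qquad\|w-z_J\|_2\le\rho_J.
\]
We approximate the $j$-th integral with $m_j=\lceil2^{(J-j)(1/2+\beta)}\rceil$ samples. These numbers satisfy
\[
\sum_j\rho_j^2/m_j\le\sigma\rho_J^2,\qquad\sum_j2^jm_j\le2\sigma2^J.
\]
For independent $v_{j,i}$, consider
\[
X=w_0+\sum_{j=0}^J\frac1{m_j}\sum_{i=1}^{m_j}f_j(v_{j,i}).
\]
If $v_{j,i}\sim Q_j$, then $\E\|X-z_J\|_2^2\le16\sigma\rho_J^2$. So $\|X-w\|_2\le9\sqrt\sigma\rho_J$ with probability at least $3/4$. If instead $v_{j,i}\sim\pi_j$, the same event has probability at least $\frac34\exp(-\sum_j2^{j+1}m_j)\ge e^{-5\sigma k}$. This second law of $X$ does not depend on $w$. Lemma~\ref{lem:net}(a) and $\rho_J\le\sqrt2r_k$ give
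\[
H_2(\W,26\sqrt\sigma\,r_k)\le5\sigma k.
\]
Lemma~\ref{lem:net}(b), with $B=26\sqrt\sigma r_1$, $G=5\sigma$ and $K=N$, now yields $\Phi_2(\W)\le C\sigma R$.
\end{proof}

\subsection{Bounded coordinate moment case}
The last proof used the fact that averaging independent samples reduces the $\ell_2$ error. In the $\ell_1$-norm it need not. We compensate by adding background samples to the hard distributions. Their risk acts as a regularizer that restricts what the algorithm can output. The moment condition limits the strength of this regularizer, and that limit produces the threshold $\sqrt N$.

\begin{theorem}\label{thm:one}
For every $d$ and every compact convex $\W\subset\R^d$,
\[
\M_1(\W)\ge\frac{c}{\sigma\log N}\,\min\Big\{1,\frac{\sqrt N}{\bar d}\Big\}^{\beta}\,\Phi_1(\W).
\]
In particular, $\M_1(\W)=\tilde\Theta(\Phi_1(\W))$ whenever $d\le\sqrt N$.
\end{theorem}

\begin{remark}
No factor of $\log d$ appears. However large the dimension, the covering bound can be improved by at most $\tilde O(N^{\beta/2})$. For second moments this is $\tilde O((n\epsilon)^{1/4})$.
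\end{remark}

\begin{proof}[{\bf Proof of Theorem \ref{thm:one}}]
Fix $R>\M_1(\W)$ and define $r_k$ by (\ref{eq:rk}). We will show that
\begin{equation}\label{eq:main}
H_1(\W,C\sigma r_k\log N)\le C\Big(k+\frac{k^2\bar d}{N}\Big)\qquad\text{for }1\le k\le\sqrt N.
\end{equation}
The theorem then follows from Lemma~\ref{lem:net}(b), with $B=C\sigma r_1\log N$, $G=C(1+\bar d/\sqrt N)$ and $K=\sqrt N$.

For a random vector $z$, define the seminorm $|v|_z=\E|\ip zv|$. The next lemma says that $\W$ has small nets in the seminorms that background samples can enforce.

\begin{lemma}\label{lem:semi}
Let $1\le k\le N$, and let $z$ be $k$-admissible and finitely supported. Suppose that $|\ip zv|\le N^2|v|_z$ almost surely for all $v$. Then $\W$ has a $(C_0r_k\log N)$-net for $|\cdot|_z$ of size at most $e^{3k}$, where $C_0$ is an absolute constant.
\end{lemma}

\emph{Case 1: $d\le N$.} Put $s=\lfloor N/k\rfloor$. Let $z$ have independent coordinates, equal to $s$ or $-s$ with probability $1/(2s)$ each, and to $0$ otherwise. This vector is $k$-admissible. Jensen's inequality gives $|v|_z\ge\|v\|_\infty$, so $|\ip zv|\le sd\,|v|_z\le N^2|v|_z$. Thus Lemma~\ref{lem:semi} covers $\W$ by at most $e^{3k}$ cells of the form
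\[
S=\{w\in\W:|w-w_0|_z\le C_0r_k\log N\}.
\]
We cover each cell in the $\ell_1$-norm, using the following description of $|\cdot|_z$.

\begin{lemma}\label{lem:split}
For this $z$, suppose that $|v|_z\le\rho$. Write $v=a+b$, where $a$ keeps the $\min\{s,d\}$ coordinates of $v$ of largest magnitude. Then $\|a\|_1\le4\rho$ and $\|b\|_2\le4\rho/\sqrt s$.
\end{lemma}

Fix a cell. Apply Lemma~\ref{lem:test} with $\psi(v)=|v-w_0|_z$ and $\rho=(C_0\log N+1)r_k$. For each $w\in S$ it gives $Q\le e^{2k}\pi$, supported on $\{|v-w_0|_z\le\rho\}$, with mean within $\rho$ of $w$. Let $X$ be the average of $m=\lceil d/s\rceil$ independent draws $v$ from $Q$. Splitting each $v-w_0$ by Lemma~\ref{lem:split}, we get
\[
\E\|X-\E X\|_1\le8\rho+\sqrt d\cdot\frac{4\rho}{\sqrt{sm}}\le12\rho.
\]
So $\|X-w\|_1\le25\rho$ with probability at least $1/2$. For draws from $\pi$, this probability is at least $\frac12e^{-2km}\ge e^{-3km}$. The measure $\pi$ depends on the cell but not on $w$, so Lemma~\ref{lem:net}(a) applies to $S$. Taking the union over cells gives $H_1(\W,50\rho)\le3k+3km$. Since $m\le1+2dk/N$, this proves (\ref{eq:main}).

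\emph{Case 2: $d>N$.} Here we show that the existence of an accurate algorithm forces averages of points of $\W$ to concentrate in the $\ell_1$-norm.

\begin{lemma}\label{lem:rad}
Let $m\le\sqrt N$ and $v_1,\dots,v_m\in\W-\W$, and let $\xi_i$ be independent uniform signs. Then
\[
\E\Big\|\frac1m\sum_{i=1}^m\xi_iv_i\Big\|_1\le C\sigma r_m\log N.
\]
\end{lemma}

Apply Lemma~\ref{lem:test} with $\psi=0$. For each $w\in\W$ it gives $Q\le e^{2k}\pi$ with mean within $r_k$ of $w$. Let $X$ be the average of $m=\lfloor k\rfloor$ independent draws $v_i$ from $Q$, and let $v_i'$ be independent copies. By symmetrization and Lemma~\ref{lem:rad},
\[
\E\|X-\E X\|_1\le\E\Big\|\frac1m\sum_i\xi_i(v_i-v_i')\Big\|_1\le C\sigma r_k\log N.
\]
As in Case 1, for draws from $\pi$ the average lands within $C\sigma r_k\log N$ of $w$ with probability at least $e^{-3km}$. Lemma~\ref{lem:net}(a) gives (\ref{eq:main}) with right-hand side $3k^2$.
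\end{proof}

Finally, we show that Theorem~\ref{thm:one} is sharp in every dimension. Let $B_1^d$ be the unit $\ell_1$-ball.

\begin{theorem}\label{thm:ex}
For $d\le N$,
\[
\Phi_1(B_1^d)=\Theta\big((d/N)^\beta\big),\qquad\M_1(B_1^d)=\tilde\Theta\big((\min\{d,\sqrt N\}/N)^\beta\big).
\]
Consequently, for every $d$, with the supremum over compact convex $\W\subset\R^d$,
\[
\sup_\W\frac{\Phi_1(\W)}{\M_1(\W)}=\tilde\Theta\Big(\max\Big\{1,\frac{\min\{d,N\}}{\sqrt N}\Big\}^{\beta}\Big).
\]
\end{theorem}

\begin{remark}
Above the threshold, the gain depends on more than the size of $\W$. Suppose that $\bar d\ge16$, that $\W$ contains $[-b,b]^d$, and that $\|v\|_2\le b\sqrt d$ on $\W$. For fixed $v\in\W$ and uniform $u\in\{\pm1\}^d$, Hoeffding's inequality gives $\Pr(\ip uv\ge bd/2)\le e^{-d/8}$. Apply Lemma~\ref{lem:test}(a) with $\psi=0$, $y_0=\max_\W\ip u\cdot$ and $k=\bar d/16$, and average over $u$. This forces $r_k>bd/2$, so $\M_1(\W)\ge\frac{bd}{16}(\bar d/N)^\beta$.

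With $b=d^{-1/2}$, this shows that the rate $\sqrt d\,(\bar d/N)^\beta$ of Remark~\ref{rem:ball} is optimal. With $b=1/d$ and $d=\lfloor N\rfloor$, it shows that the cube inscribed in $B_1^d$ has minimax risk $\Omega(1)$, although $B_1^d$ itself has risk $\tilde O(N^{-\beta/2})$. For $d\gg\sqrt N$ our results give the exact range of $\Phi_1/\M_1$ up to logarithms, but not its value on each set.
\end{remark}

\begin{proof}[{\bf Proof of Theorem \ref{thm:ex}}]
Comparing volumes gives $d\log(1/\zeta)\le H_1(B_1^d,\zeta)\le d\log(3/\zeta)$ for $\zeta<1$, which determines $\Phi_1$. Theorem~\ref{thm:one} then gives the lower bound on $\M_1$, and Theorem~\ref{thm:up} gives the upper bound for $d\le\sqrt N$.

For larger $d$, put $k=\lceil\sqrt N\rceil$ and let $S$ be the set of averages of $k$ vertices of $B_1^d$. A minimizer $w^*$ is the mean of a random vertex. Let $\bar v\in S$ be the average of $k$ independent copies $v_i$ of that vertex. By symmetrization, $\theta\le2$ and Assumption~\ref{as:1},
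\[
\E|\ip x{\bar v-w^*}|\le\frac2k\,\E\Big(\sum_{i=1}^k|\ip x{v_i}|^\theta\Big)^{1/\theta}\le2k^{-\beta}.
\]
Hence $\min_SL_\D\le L_\D(w^*)+2k^{-\beta}$. Since $|S|\le(2d)^k$, we have $\Phi_1(S)\le2(k\log(2d)/N)^\beta$. Algorithm~\ref{alg} on $S$ therefore has excess risk $\tilde O(N^{-\beta/2})$ over $B_1^d$.

In the last claim, the upper bound is Theorem~\ref{thm:one}. For the lower bound, place $B_1^{\lfloor\bar d\rfloor}$ in a coordinate subspace of $\R^d$.
\end{proof}

\appendix

\begin{proof}[Proof of Lemma \ref{lem:tv}]
Call the distributions $\D$ and $\D'$. Fix an output event and all records but one, and let $f$ be the probability of the event as a function of the remaining record. Privacy gives $\sup f\le e^\epsilon\inf f$. Therefore
\[
\E_\D f-\E_{\D'}f\le\alpha(e^\epsilon-1)\inf f\le2\alpha\epsilon\,\E_{\D'}f.
\]
Changing the law of the records one at a time gives $P\le(1+2\alpha\epsilon)^nP'\le e^{2N\alpha}P'$.
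\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
(a) A maximal subset of $S$ with pairwise distances greater than $2\rho$ is a $2\rho$-net. The balls of radius $\rho$ around its points are disjoint, so there are at most $e^K$ of them.

(b) Put $\zeta_0=BK^{-\beta}$. For $\zeta\ge B$ we have $H_p(\zeta)=0$. For $\zeta_0\le\zeta\le B$ the hypothesis gives $\zeta H_p(\zeta)^\beta\le BG^\beta$. For $\zeta<\zeta_0$, comparing volumes shows that any subset of a ball of radius $\zeta_0$ has a $\zeta$-net of size at most $(3\zeta_0/\zeta)^d$. Since $GK\ge\min\{d,N\}$, it follows that
\[
\min\{H_p(\zeta),N\}\le GK\big(1+\log(3\zeta_0/\zeta)\big)\le3GK\zeta_0/\zeta.
\]
Thus $\zeta\min\{H_p(\zeta),N\}^\beta\le3\zeta_0(GK)^\beta=3BG^\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Take an algorithm that achieves error $R$, and consider the distribution
\[
(x,y)=\begin{cases}(k/N)^\beta\,(z,Y)&\text{with probability }1/2,\\(N/k)^{1/\theta}\,(u,y_0)&\text{with probability }k/(2N),\\(0,0)&\text{otherwise.}\end{cases}
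\]
Admissibility gives $\E|z_t|^\theta\le(N/k)^{\theta-1}$, and $z=0$ when $p=2$. So each of the first two cases contributes at most $1/2$ to the moment in Assumption $p$. Up to an additive constant, the risk of $v$ is
\[
\tfrac12(k/N)^\beta\big(\psi(v)+|\ip uv-y_0|\big).
\]
The output therefore lies in the set described in (a) with probability at least $3/4$. Let $\pi$ be the output law when the second case is replaced by $(0,0)$. It does not depend on $u$ or $y_0$, and Lemma~\ref{lem:tv} with $\alpha=k/(2N)$ proves (a).

For (b), let $Z$ be the set of means of probability measures $Q\le e^{2k}\pi$ supported on $\{\psi\le\rho\}$. Their densities form a weakly compact convex subset of $L^2(\pi)$, so $Z$ is compact and convex. Given $u\in U$, take $y_0=\ip uw$. The set in (a) has measure at least $e^{-2k}$, and on it $\psi(v)+|\ip u{v-w}|\le\rho$. Conditioning $\pi$ on this set gives a point $\bar v\in Z$ with $\ip u{w-\bar v}\le\rho$. By separation,
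\[
\operatorname{dist}(w,Z)=\max_{u\in U}\min_{\bar v\in Z}\ip u{w-\bar v}\le\rho.
\]

For the diameter, use (a) with $\psi=0$, $k=1/4$ and $y_0=\max_\W\ip u\cdot$. Since $\frac34e^{-1/4}>\frac12$, the sets for $u$ and $-u$ intersect. Hence $\max_\W\ip u\cdot-\min_\W\ip u\cdot\le2r_{1/4}\le4r_1$ for all $u\in U$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:semi}]
Put $\Gamma=\log(1+2N^2)$. We first prove a local claim: if $1\le k'\le k$, $\rho>72\Gamma r_{k'}$ and $w_0\in\W$, then $S=\{w\in\W:|w-w_0|_z\le\rho\}$ has a $(\rho/2)$-net of size at most $e^{2k'}$.

Let $\omega$ be independent of $z$, with density $1/(2\Gamma(\rho+|t|))$ on $[-2N^2\rho,2N^2\rho]$. The convex function $\phi(t)=\E|t-\omega|$ is continuously differentiable with $|\phi'|\le1$. Inside that interval, $\phi''(t)=1/(\Gamma(\rho+|t|))$. Taking $Y=\ip z{w_0}+\omega$ in Lemma~\ref{lem:test} gives
\[
\psi(v)=\E\,\phi(\ip z{v-w_0}).
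\]
Let $\pi$ be the corresponding measure for the parameter $k'$.

Fix $w\in S$ and put $u=\nabla\psi(w)$. Then $|u_t|\le\E|z_t|\le1$, so $u\in U$. The function
\[
F(v)=\psi(v)-\psi(w)-\ip u{v-w}
\]
is convex and nonnegative, and it vanishes at $w$. With $y_0=\max_\W\ip u\cdot$, the objective in Lemma~\ref{lem:test}(a) equals $F$ plus a constant on $\W$. Therefore $\pi\{F\le r_{k'}\}\ge e^{-2k'}$.

Suppose that $|v-w|_z=\rho/4$. Put $a=\ip z{w-w_0}$ and $b=\ip z{v-w}$. By hypothesis $|a|+|b|\le\frac54N^2\rho$. Taylor's formula and the Cauchy--Schwarz inequality give
\[
F(v)\ge\frac1{2\Gamma}\,\E\frac{b^2}{\rho+|a|+|b|}\ge\frac{(\E|b|)^2}{2\Gamma\,\E(\rho+|a|+|b|)}\ge\frac{\rho}{72\Gamma}>r_{k'}.
\]
By convexity, $F(v)>r_{k'}$ also when $|v-w|_z>\rho/4$. So $\pi$ gives mass at least $e^{-2k'}$ to the ball of radius $\rho/4$ around $w$. Lemma~\ref{lem:net}(a) proves the claim.

Now put $k_i=k2^{-i/\beta}$ and $\rho_i=73\Gamma r_{k_i}=2^i\rho_0$. Let $I$ be the last index with $k_I\ge1$. Then $r_{k_I}>r_1/2$, so $\rho_I\ge4r_1$. Since $|v|_z\le\|v\|_1$, any single point is a $\rho_I$-net of $\W$. Apply the claim to every cell, for $i=I,I-1,\dots,0$. This produces a $(\rho_0/2)$-net whose size has logarithm at most $\sum_i2k_i\le3k$.
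\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Let $\delta_t$ be the indicator of $z_t\ne0$, and put $\mu=\sqrt2\rho/s$. Khintchine's inequality gives $\E(\sum_t\delta_tv_t^2)^{1/2}\le\mu$. For each coordinate $t$ kept in $a$, the probability that it is the only kept coordinate with $\delta_t=1$ is at least $1/(es)$. These events are disjoint, so $\|a\|_1\le es\mu\le4\rho$. It follows that $\|b\|_\infty\le e\mu$.

Put $X=\sum_t\delta_tb_t^2$ and $M=\E X=\|b\|_2^2/s$. Then $\E X^2\le M^2+e^2\mu^2M$. If $M>e^2\mu^2$, H\"older's inequality would give
\[
\mu\ge\E\sqrt X\ge\frac{(\E X)^{3/2}}{(\E X^2)^{1/2}}\ge\sqrt{M/2}>\mu.
\]
Hence $\|b\|_2\le e\mu\sqrt s\le4\rho/\sqrt s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rad}]
We use the Carl--Triebel inequality \cite{CT}. Let $M$ be a linear operator on a finite-dimensional complex normed space, with eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$ counted with multiplicity. If the image of the unit ball can be covered by $K$ balls of radius $\rho$, then $|\lambda_j|\le K^{1/(2j)}\rho$.

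We first show that for $l\le\sqrt N$ and any $v_1,\dots,v_l\in\W-\W$,
\begin{equation}\label{eq:max}
\sum_{t=1}^d\max_{i\le l}|v_{i,t}|\le Cr_1l^{1-\beta}\log N.
\end{equation}
For each $t$, let $i(t)$ attain the maximum. Let $P$ be the $l\times d$ matrix whose $t$-th column is $\operatorname{sign}(v_{i(t),t})\,e_{i(t)}$. The left side of (\ref{eq:max}) is the trace of the $l\times l$ matrix $M$ with columns $Pv_1,\dots,Pv_l$.

Let $z$ be $l$ times a uniformly random row of $P$. Then $|v|_z=\|Pv\|_1$ and $|\ip zv|\le l\,|v|_z$. Also $\E|z_t|\le1$ and $\|z\|_\infty\le l\le N/j$ for every $j\le l$. So Lemma~\ref{lem:semi} covers $P\W$ by at most $e^{3j}$ balls of $\ell_1$-radius $\rho_j=C_0r_j\log N$.

Since $\W-\W$ is convex and symmetric, $MB_1^l\subset P\W-P\W$. Hence $MB_1^l$ is covered by at most $e^{6j}$ balls of radius $2\rho_j$. Treating real and imaginary parts separately, the image of the complex $\ell_1$-ball is covered by at most $e^{12j}$ balls of radius $4\rho_j$. Thus $|\lambda_j|\le4e^6\rho_j$. Summing over $j\le l$ proves (\ref{eq:max}), because $\sum_{j\le l}j^{-\beta}\le2l^{1-\beta}$.

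Now take $v_1,\dots,v_m$ as in the lemma. Let $a_h(t)$ be the $h$-th largest of $|v_{1,t}|,\dots,|v_{m,t}|$. Draw $l=\lceil m/h\rceil$ indices from $[m]$ independently and uniformly. For each $t$, with probability at least $1/2$ one of them has $|v_{i,t}|\ge a_h(t)$. Averaging (\ref{eq:max}) over the draw gives $\sum_ta_h(t)\le Cr_1(m/h)^{1-\beta}\log N$. Let $h$ range over the powers of two up to $m$, and group the ranks into blocks $[h,2h)$. Then
\begin{align*}
\E\Big\|\sum_i\xi_iv_i\Big\|_1&\le\sum_t\Big(\sum_iv_{i,t}^2\Big)^{1/2}\le\sum_h\sqrt h\sum_ta_h(t)\\
&\le Cr_1m^{1-\beta}\log N\sum_hh^{\beta-1/2}\le C\sigma\,m\,r_m\log N.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop}
Fix $\theta>2$, and let $\epsilon\le n^{-1/2}$ and $d=\lceil N\rceil$. With constants depending on $\theta$,
\[
\Phi_2(B_1^d)=\Omega(N^{-1/2}),\qquad\M_2(B_1^d)=\tilde O\big(N^{-2\beta/(2\beta+1)}\big).
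\]
Since $\beta>1/2$, Theorem~\ref{thm:two} fails here by a power of $N$.
\end{proposition}

\begin{proof}
The set $B_1^d$ contains a Euclidean ball of radius $d^{-1/2}$, so $H_2(d^{-1/2}/e)\ge d$. This gives the first bound.

Theorem~\ref{thm:up} remains valid in this setting. Only the variance bound behind (\ref{eq:dev}) used $\theta\le2$. The variance is now at most $9\zeta_j^2$. Since $n\ge N^2$ and $1\le K_j\le N$, its contribution is at most $C\zeta_j\sqrt{K_j/n}\le C\zeta_j(K_j/N)^\beta\le C\mu$.

Let $S$ be the set of $2k$-sparse points of $B_1^d$. Write a minimizer as $w^*=a+b$, where $a$ keeps its $k$ coordinates of largest magnitude, so that $\|b\|_\infty\le1/k$. If $b=0$ then $w^*\in S$. Otherwise let $v$ equal $\|b\|_1\operatorname{sign}(b_t)e_t$ with probability $|b_t|/\|b\|_1$. Then $\E v=b$ and $\E_v\ip xv^2\le\|x\|_2^2/k$. Adding the average of $k$ independent copies of $v$ to $a$ gives a point of $S$, and shows that $\min_SL_\D\le L_\D(w^*)+1/k$.

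Maurey's argument gives $H_2(S,\zeta)\le C\zeta^{-2}\log N$. Counting supports gives $H_2(S,\zeta)\le Ck\log N$ for $\zeta\ge1/N$. Use the first bound above $\zeta=k^{-1/2}$ and the second below it; scales under $1/N$ contribute at most $1/N$. This yields $\Phi_2(S)=\tilde O(k^{\beta-1/2}N^{-\beta})$. Running Algorithm~\ref{alg} on $S$ with $k=\lceil N^{2\beta/(2\beta+1)}\rceil$ proves the second bound.
\end{proof}

\end{document}
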